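# Fast dual-feasible functions for vector packing in two and three dimensions, with ratios that are optimal under the k-SUM hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector packing dual-feasible functions were introduced as a cheap substitute for the column generation bound. We study how much of that bound they can guarantee within a given running time. For instances with $n$ item sizes in two or three dimensions, any fixed integer $j\ge1$ and any $\varepsilon>0$, we compute deterministically a dual-feasible function that reaches at least $2j/(2j+1)-\varepsilon$ times the column generation bound. The running time is $n^j$, up to a factor polynomial in $1/\varepsilon$ and in the bit length of the numbers. Under the $k$-SUM hypothesis, functions with a fixed ratio above $2j/(2j+1)$ cannot be computed in time $O(n^{j+1-\delta})$ for any $\delta>0$. Under that hypothesis, the thresholds for near-linear, near-quadratic and near-cubic time are therefore $2/3$, $4/5$ and $6/7$, in three dimensions as well as in two. We also give a procedure for every fixed dimension, without a matching lower bound. Finally, under the exponential time hypothesis, approximating just the value of the bound within $1-\varepsilon$ requires an exponent of order $1/\varepsilon$.

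*Keywords:* Vector packing; Dual-feasible functions; Column generation; Fine-grained complexity

## 1. Introduction

In the $m$-dimensional vector packing problem ($m$D-VPP), each item consumes a given amount of each of $m$ resources, and the items must be distributed among as few identical bins as possible. Exact algorithms for this problem compute a lower bound at every node of a search tree. Both the strength and the cost of that bound matter, and this paper is about the relation between the two.

Spieksma (1994) based a branch-and-bound algorithm for $m=2$ on combinatorial bounds. Caprara and Toth (2001) found column generation to be strong but expensive. To approach its bound $z_{CG}$ at a lower cost, Alves, Valério de Carvalho, Clautiaux and Rietz (2014) introduced vector packing dual-feasible functions (VP-DFFs). They showed that some VP-DFF always attains $z_{CG}$, and they proposed eight polynomial procedures, with running times from $O(n)$ to $O(n^3)$, that choose a function for the instance at hand. These procedures perform well on benchmarks, but no worst-case ratio was established for them. This leaves a basic question: what fraction of $z_{CG}$ can be guaranteed by a VP-DFF computed in linear, quadratic or cubic time?

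The near-linear guarantees that we know of come from packing algorithms. The method of de la Vega and Lueker (1981) yields a lower bound with asymptotic ratio close to $1/m$, and that of Kellerer and Kotov (2003) yields the ratio $1/2$ for $m=2$. Better ratios follow from solving the pricing problem, an $m$-dimensional knapsack problem, approximately (Plotkin, Shmoys and Tardos, 1995). The standard bounds on the number of pricing calls are at least linear in $n$.

For a single knapsack problem, Caprara, Kellerer, Pferschy and Pisinger (2000) obtained the ratio $1-\varepsilon$ in time $O(n^{\lceil m/\varepsilon\rceil-m})$. Kulik and Shachnai (2010) showed, under a standard assumption, that the exponent must depend on $\varepsilon$ already for $m=2$. Bringmann, Kulik and Węgrzycki (2026) recently gave a faster scheme and tied the two-dimensional case to $k$-SUM. Theirs is the closest earlier work, and we claim no novelty for the link between $k$-SUM and one two-dimensional pricing problem.

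We answer the question for $m=2$ and $m=3$, assuming the $k$-SUM hypothesis for the negative part (Theorems 1 and 3). In the table, $\tilde O$ hides a factor polynomial in $1/\varepsilon$ and in the bit length of the numbers.

| Time | Ratio to $z_{CG}$ that we achieve | Time needed by any VP-DFF procedure for a ratio above the threshold, under $k$-SUM |
|---|---|---|
| $\tilde O(n)$ | $2/3-\varepsilon$ | $n^{2-o(1)}$ |
| $\tilde O(n^2)$ | $4/5-\varepsilon$ | $n^{3-o(1)}$ |
| $\tilde O(n^3)$ | $6/7-\varepsilon$ | $n^{4-o(1)}$ |
| $\tilde O(n^j)$ | $2j/(2j+1)-\varepsilon$ | $n^{j+1-o(1)}$ |

For any fixed $m\ge2$ and integer $s\ge2$, we obtain the ratio $1-1/s-\varepsilon$ with the exponent $\lceil(m+2)(s-1)/4\rceil$ (Theorem 2). We also consider procedures that output a number without a function to certify it. Under the exponential time hypothesis, these still need an exponent of order $1/\varepsilon$ for the ratio $1-\varepsilon$ (Theorem 4).

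Two ideas lead to the algorithm. The first is a weighted domination lemma for tournaments. It shows that, in three dimensions, giving up a share $1/(2j+1)$ of the price of a pattern leaves only $2j$ items that must be identified exactly. The second is a way of sharing the search for these items among all pricing calls, so that the whole linear program has the same exponent as one call. The other tools are known and are credited where they are used.

Section 2 fixes the notation and the hypotheses. Section 3 studies the structure of patterns. The lower bounding procedure is described in Section 4, and its running time is established in Section 5. Section 6 contains the negative results, and Section 7 concludes.

## 2. The vector packing problem and its dual-feasible functions

### 2.1. Definition and notation

An instance $E$ has $n$ items with distinct nonzero sizes $\mathbf l_1,\dots,\mathbf l_n\in[0,1]^m$ and positive integer demands $b_1,\dots,b_n$. All coordinates are multiples of $1/W$ for an integer $W\ge\max_i b_i$. The total demand is $N:=\sum_i b_i$, and OPT is the least number of bins.

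For a multiset $a$ of items, $a_i$ is the multiplicity of item $i$, and $\ell_d(a):=\sum_i a_il_{id}$ is its load in dimension $d$. The multiset is a *pattern* if $\ell_d(a)\le1$ for all $d$. As in Alves et al. (2014), the multiplicities in a pattern are not limited by the demands.

The dimension $m$ and the exponent $j$ are constants. We work on a random access machine, and $\tilde O(\cdot)$ hides a factor polynomial in $\log(nW)$ and $1/\varepsilon$.

### 2.2. The column generation bound

A *fractional packing* gives a weight $\lambda_a\ge0$ to each pattern so that $\sum_a\lambda_aa_i\ge b_i$ for all $i$. Its value is $\sum_a\lambda_a$, and the least value is $z_{CG}$.

For prices $y\in\mathbb R_+^n$, put $y(a):=\sum_ia_iy_i$ and
$$\kappa(y):=\max\{y(a): a\text{ is a pattern}\}.$$
We call $y$ *feasible* if $\kappa(y)\le1$. By duality, $z_{CG}$ is the largest value of $b^\top y$ over feasible $y$.

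A function $f:[0,1]^m\to[0,1]$ is a *VP-DFF* if its values sum to at most 1 on every finite family of vectors that fits into a bin. It gives the bound
$$z[f]:=\sum_i b_if(\mathbf l_i)\le z_{CG}.$$
The values of a VP-DFF on the items are feasible prices. Conversely, feasible prices become a VP-DFF when they are extended by zero (Alves et al., 2014, proof of Proposition 4).

To *compute a VP-DFF* means to output its $n$ values $f(\mathbf l_i)$. The function may depend on the instance in any way. A procedure has *ratio* $\rho$ if $z[f]\ge\rho\,z_{CG}$ on every instance.

### 2.3. Complexity hypotheses

These hypotheses are used only in Section 6.

In the $k$-SUM problem, we are given $k$ sets of $n$ integers of absolute value at most $n^{2k}$. We must decide whether one integer can be taken from each set so that the sum is zero. The *$k$-SUM hypothesis* states that, for every $k\ge3$ and $\delta>0$, no bounded-error randomized algorithm does this in time $O(n^{\lceil k/2\rceil-\delta})$ (see Abboud and Lewi, 2013).

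From the *exponential time hypothesis* (ETH) we need one consequence. There is a constant $\sigma>0$ such that no deterministic algorithm decides 3-colourability of graphs with $v$ vertices and maximum degree four in time $O(2^{\sigma v})$ (Impagliazzo, Paturi and Zane, 2001; Cygan et al., 2017).

## 3. The structure of patterns

Let $\varepsilon\in(0,1)$. In Sections 3–5 we use
$$\eta:=\frac1{\lceil(m+6)/\varepsilon\rceil},\qquad K:=\frac{2m}{\eta}.$$

### 3.1. Bundling the small items

Call item $i$ *small* if $\|\mathbf l_i\|_\infty\le\eta$. For a small item, let $g_i$ be the largest power of two with $g_i\|\mathbf l_i\|_\infty\le\eta$. For the other items let $g_i:=1$. In the *bundled instance* $E'$, item $i$ has size $g_i\mathbf l_i$ and the possibly fractional demand $\beta_i:=b_i/g_i\in[1/W,W]$.

**Lemma 1.** *The bundled instance has the following properties.*

1. *Each of its patterns has at most $K$ items.*
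2. *Each of its fractional packings gives a fractional packing of $E$ with the same value.*
3. *If $y'$ is feasible for $E'$, then $y_i:=(1-m\eta)y'_i/g_i$ is feasible for $E$, and $b^\top y=(1-m\eta)\beta^\top y'$.*

**Proof.** Every item of $E'$ has a coordinate above $\eta/2$, and the loads of a pattern add up to at most $m$. This proves the first property. The second follows by unpacking the bundles.

For the third, put $\bar y_i:=y'_i/g_i$ and take a pattern of $E$ with price $\kappa(\bar y)$. Keep its items that are not small, and optimize the multiplicities of the small items over the nonnegative reals. This bounded linear program has $m$ constraints, so it has an optimal solution with at most $m$ positive variables. Round each of these down to a multiple of its $g_i$.

Each rounding loses at most $g_i\bar y_i$. This is at most $\eta\kappa(\bar y)$, because $1/\eta$ bundles of item $i$ fit together. The result is a pattern of $E'$, and hence $(1-m\eta)\kappa(\bar y)\le1$. □

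### 3.2. Critical items in three dimensions

Deleting an item from a pattern makes room for rounding smaller items, a device used, for example, by Bansal, Eliáš and Khan (2016). We will need to round each item in all dimensions but one, where the exceptional dimension may vary from item to item.

**Definition 1.** Let $X$ be a finite set with $m$ linear orders, and let $D\subseteq X$. An element of $X\setminus D$ is *exposed in order $d$* if it lies above every element of $D$ in that order. It is *critical* if it is exposed in at least two orders.

A pair $(j,\rho)$, with $j\ge1$ an integer and $\rho\in(0,1)$ rational, is *admissible for $m$* if the following holds. For every such $X$ and all weights $p\ge0$ on $X$, some set $D$ satisfies $p(X\setminus D)\ge\rho\,p(X)$ and leaves at most $2j$ critical elements.

Recall that in a tournament, of any two distinct vertices, exactly one beats the other.

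**Lemma 2.** *Let $X$ be a tournament with weights $p\ge0$, and let $k\ge1$ be an integer. There is a set $D\subseteq X$ with $p(D)\le p(X)/k$ such that all but at most $k-1$ vertices of $X\setminus D$ are beaten by a vertex of $D$.*

**Proof.** We use induction on $|X|$, for all $k$ at once. If $X$ is empty or $k=1$, take $D=X$. Otherwise there are three cases.

1. Some vertex $v$ has $p_v\ge p(X)/k$. Apply the induction hypothesis to $X\setminus\{v\}$ and $k-1$. The resulting set has weight at most $(p(X)-p_v)/(k-1)\le p(X)/k$. It leaves at most $k-2$ exceptions other than $v$.

2. All weights are below $p(X)/k$, and some vertex $v$ is beaten by at most $k-1$ vertices. Take $D=\{v\}$.

3. Every vertex is beaten by at least $k$ vertices. Let $\Gamma(v)$ be the set of vertices that $v$ beats. Then $\sum_vp(\Gamma(v))\ge k\sum_vp_v$, so some $v$ satisfies $p(\Gamma(v))\ge kp_v$. Apply the induction hypothesis to $X':=X\setminus(\Gamma(v)\cup\{v\})$ and $k$, and add $v$ to the resulting set. The weight is at most $p(X')/k+p(\Gamma(v))/k\le p(X)/k$, and there are no new exceptions. □

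**Proposition 1.** *For every integer $j\ge1$, the pair $\bigl(j,\frac{2j}{2j+1}\bigr)$ is admissible for $m=3$.*

**Proof.** Say that $v$ beats $u$ if $v$ lies above $u$ in at least two of the three orders. This defines a tournament. An element beaten by a member of $D$ is exposed in at most one order. Now apply Lemma 2 with $k=2j+1$. □

### 3.3. The m-dimensional case

For more orders we use random sampling, with a count in the spirit of Clarkson (1995).

**Proposition 2.** *For all integers $m,s\ge2$, the pair $\bigl(\lceil(m+2)(s-1)/4\rceil,\,1-1/s\bigr)$ is admissible for $m$.*

**Proof.** Number the elements so that $p_1\ge p_2\ge\cdots$. Set the first $s-1$ aside, and cut the rest into consecutive blocks of $s$ elements, the last block possibly being shorter. Independently in each block, choose at most one element, each with probability $1/s$. For every outcome, the chosen set $D$ satisfies
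$$p(D)\le p_s+p_{2s}+\cdots\le p(X)/s.$$

Fix one order, and list the elements of the blocks from the top. The $t$-th element is exposed only if none of the first $t$ is chosen. If $t_B$ of these lie in block $B$, that event has probability
$$\prod_B(1-t_B/s)\le(1-1/s)^t.$$
Summing over $t\ge1$, the expected number of block elements exposed in this order is at most $s-1$.

Thus some outcome has at most $m(s-1)$ exposures of block elements over all the orders. Each critical element accounts for at least two exposures. Including the elements set aside, at most $(m+2)(s-1)/2$ elements are critical. □

## 4. A lower bounding procedure

Throughout this section, $(j,\rho)$ is admissible for $m$, and all items and patterns belong to $E'$. Let $\mathcal H$ be the set of multisets of at most $j$ items, including the empty one. Thus $|\mathcal H|=O(n^j)$.

The critical items of a pattern will be found as two members of $\mathcal H$, following the meet-in-the-middle principle of Horowitz and Sahni (1974). The other items will be taken from short lists.

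### 4.1. Lists for the non-critical items

The lists are approximate Pareto sets that are exact in one coordinate (see Herzel et al., 2021). Let $\gamma:=1+1/(4K^2)$, and fix prices $y$ and a dimension $d$. The *$d$-signature* of a multiset $R$ consists of $\lfloor\log_\gamma y(R)\rfloor$ and the numbers $\lfloor\log_\gamma\ell_e(R)\rfloor$ for $e\ne d$, with the value $-\infty$ for a zero argument. To *trim* a collection is to keep, for each signature that occurs, one member with the least load $\ell_d$.

Let $\mathcal S_d$ be the trimmed collection of single items. Put $\mathcal L_d^0:=\{\emptyset\}$, and let $\mathcal L_d^{t+1}$ be the result of trimming
$$\{R+u:\ R\in\mathcal L_d^t,\ u\in\mathcal S_d\cup\{\emptyset\}\}.$$
Finally, put $\mathcal L_d(y):=\mathcal L_d^K$.

**Lemma 3.** *For every multiset $R$ of at most $K$ items, some $R'\in\mathcal L_d(y)$ satisfies*
$$y(R')\ge(1-\eta)y(R),\qquad \ell_d(R')\le\ell_d(R),\qquad \ell_e(R')\le(1+1/K)\,\ell_e(R)\quad(e\ne d).$$

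**Proof.** We show by induction that every $R$ with at most $t$ items has a substitute $R'\in\mathcal L_d^t$ with
$$y(R')\ge\gamma^{-2t}y(R),\qquad \ell_d(R')\le\ell_d(R),\qquad \ell_e(R')\le\gamma^{2t}\ell_e(R)\quad(e\neq d).$$
This is clear for $t=0$. For the next step, write $R=R_0+u$, where $R_0$ has at most $t$ items and $u$ has at most one. Replace $R_0$ by its substitute. Replace $u$, if it is not empty, by the member of $\mathcal S_d$ with the same signature. Then replace the sum by the member of $\mathcal L_d^{t+1}$ with the same signature.

Each of the last two replacements changes the price and the loads $\ell_e$, $e\ne d$, by a factor of at most $\gamma$, and does not increase $\ell_d$. This completes the induction. It remains to note that $\gamma^{2K}\le e^{1/(2K)}\le1+1/K$ and $1/K\le\eta$. □

For $A\in\mathcal H$, a *completion of $A$ at prices $y$* is a pattern of the form
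$$A+B+R_1+\dots+R_m,\qquad B\in\mathcal H,\quad R_d\in\mathcal L_d(y).$$

In the next lemma, the same $A$ works for all larger price vectors. This is what allows one pass through $\mathcal H$ to serve many pricing calls.

**Lemma 4.** *For all prices $y$ there is an $A\in\mathcal H$ with the following property. At any prices $y'\ge y$, the multiset $A$ has a completion $a'$ with $y'(a')\ge(1-\eta)\rho\,\kappa(y)$.*

**Proof.** Take a pattern of price $\kappa(y)$, and regard it as a set $X$ of at most $K$ copies of items. Order $X$ by size in each dimension, breaking ties arbitrarily. Admissibility gives a set $D$ with $y(X\setminus D)\ge\rho\kappa(y)$ and at most $2j$ critical elements.

Split the critical elements into $A,B\in\mathcal H$. Split the other elements of $X\setminus D$ into $R_1,\dots,R_m$ so that no element of $R_d$ is exposed in an order $e\ne d$. Such an element has size at most $\ell_e(D)$ in dimension $e$. Therefore
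$$\sum_{d\ne e}\ell_e(R_d)\le K\ell_e(D)\qquad(e=1,\dots,m).\tag{1}$$

Given $y'\ge y$, replace each $R_d$ by the multiset $R'_d\in\mathcal L_d(y')$ from Lemma 3, and put $a':=A+B+\sum_dR'_d$. In dimension $e$, replacing $R_e$ adds no load. By (1), the other replacements add at most $\ell_e(D)$. Hence $\ell_e(a')\le\ell_e(X)\le1$, and $a'$ is a completion of $A$. Finally,
$$y'(a')\ge(1-\eta)\,y'(X\setminus D)\ge(1-\eta)\,y(X\setminus D)\ge(1-\eta)\rho\,\kappa(y).\qquad\square$$

### 4.2. The procedure

Algorithm 1 lowers the price of an item geometrically as the item is covered, as in Plotkin et al. (1995) and Garg and Könemann (2007). The division into phases with a fixed threshold follows Fleischer (2000).

**Algorithm 1** (*Lower bounding procedure for the bundled instance*).

1. Set $T:=\lceil1+\log_2n\rceil/\eta^2$. Set $c_i:=0$ and $y_i:=1/\beta_i$ for all $i$, and set $V:=K\max_iy_i$.
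2. Start a *phase* by recording the vector $y/V$.
3. For each $A\in\mathcal H$ in turn, repeat the following *step* for as long as $A$ has a completion $a$ at the current prices with $y(a)\ge(1-\eta)^2\rho V$.
   - Delete the items of price zero from $a$.
   - Set $\lambda:=\min\{\beta_i/a_i:a_i>0\}$, and add $\lambda/T$ to the weight of $a$.
   - For each item $i$ of $a$, set $c_i:=c_i+\lambda a_i/\beta_i$. Then set $y_i:=(1-\eta)^{\lfloor c_i\rfloor}/\beta_i$ if $c_i<T$, and $y_i:=0$ otherwise.
   - If all prices are zero, stop. Return the pattern weights and the recorded vector $y^*$ with the largest value $z^*:=\beta^\top y^*$.
4. Set $V:=(1-\eta)V$ and go to line 2.

### 4.3. Quality of the bound

**Proposition 3.** *Algorithm 1 stops after at most $nT$ steps and $O(T+\eta^{-1}\log(KW))$ phases. The vector $y^*$ is feasible, the pattern weights form a fractional packing, and the value $Z$ of this packing satisfies $z^*\ge(1-6\eta)\rho Z$.*

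**Proof.** We prove feasibility, then termination, and then the inequality.

*Feasibility.* We claim that $\kappa(y)\le V$ at all times. This holds initially by Lemma 1, and prices never increase. So only line 4 has to be checked.

Let $y$ be the prices at the end of a phase, and let $A$ be the multiset that Lemma 4 gives for $y$. When the algorithm left $A$ in this phase, the prices were some $y'\ge y$, and no completion of $A$ reached the threshold. Hence
$$(1-\eta)\rho\,\kappa(y)<(1-\eta)^2\rho V,$$
that is, $\kappa(y)<(1-\eta)V$. The claim follows, and every recorded vector is feasible.

*Termination.* Each step adds exactly 1 to some $c_i$ that was below $T$, so there are at most $nT$ steps. Initially $V\le KW$. While some price is positive, we have $V\ge\kappa(y)\ge(1-\eta)^T/W$. This bounds the number of phases. The pattern weights cover item $i$ exactly $\beta_ic_i/T$ times, and $c_i\ge T$ at the end. They therefore form a fractional packing.

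*The inequality.* Consider the potential
$$\Phi:=\sum_{i:\,c_i<T}(1-\eta)^{c_i},$$
which starts at $n$. Its $i$-th term lies between $(1-\eta)\beta_iy_i$ and $\beta_iy_i$. Since prices do not increase during a phase, $\Phi\le\beta^\top y\le z^*V$ before every step.

Let $\Phi^+$ be the sum over the same indices after the step. Each $c_i$ grows by some $x\in[0,1]$, and $(1-\eta)^x\le1-\eta x$ on this interval. Thus
$$\Phi^+\le\Phi-\eta(1-\eta)\lambda\,y(a)\le\Phi-\eta(1-\eta)^3\rho\lambda V\le\Phi\exp\bigl(-\eta(1-\eta)^3\rho\lambda/z^*\bigr).$$
The next value of $\Phi$ is at most $\Phi^+$. In the last step $\Phi^+\ge(1-\eta)^{T+1}$, and the values of $\lambda$ add up to $TZ$. Taking logarithms gives
$$\frac{\eta(1-\eta)^3\rho\,TZ}{z^*}\le\ln n+\frac{(T+1)\eta}{1-\eta}\le\eta T\,\frac{1+2\eta}{1-\eta},$$
where we used $\ln n\le\eta^2T$ and $1\le\eta T$. Therefore
$$z^*\ge\frac{(1-\eta)^4}{1+2\eta}\,\rho Z\ge(1-6\eta)\rho Z.\qquad\square$$

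## 5. Implementation and complexity results

**Proposition 4.** *Algorithm 1 can be implemented deterministically in time $\tilde O(n^j)$.*

**Proof.** We consider the numbers, the lists and the search for completions in turn.

*Numbers.* A positive price has the form $(1-\eta)^tg_i/b_i$ with $t<T$, so it has $\tilde O(1)$ bits. The same is true of $V$, of $\beta^\top y$, and of the price of any multiset examined, since such a multiset has at most $2j+mK$ items. The $g_i$ are powers of two, so all values of $\lambda$ and $\beta_ic_i$ are multiples of $1/(K!\max_ig_i)$. Hence every arithmetic operation takes time $\tilde O(1)$.

*Lists.* For a multiset of at most $K$ items, a positive load lies in $[1/W,K]$ and a positive price lies in $[(1-\eta)^T/W,\,KW]$. There are therefore $\tilde O(1)$ signatures. For each $d$ and each $d$-signature, keep the items with that signature in a balanced search tree ordered by their size in dimension $d$. A price change moves one item between trees, and $\mathcal S_d$ consists of the minima of the trees. After each step, all the lists $\mathcal L_d(y)$ can thus be rebuilt in time $\tilde O(1)$.

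*Completions.* Store the points $(\ell_1(B),\dots,\ell_m(B))$, $B\in\mathcal H$, in an $m$-dimensional range tree (see de Berg et al., 2008). At each node of a last-level tree, keep a member of largest price among those stored below it. The points never move. Changing the price of one point takes $O(\log^m|\mathcal H|)$ operations, and so does finding a point of largest price in a box.

To test a multiset $A$, enumerate the $\tilde O(1)$ tuples $(R_1,\dots,R_m)$. For each, ask the range tree for the best $B$ that fits into the remaining space. A test therefore takes time $\tilde O(1)$. There are at most $|\mathcal H|$ unsuccessful tests in each phase and at most $nT$ successful tests overall.

A step changes at most $K$ item prices, and each item belongs to $O(n^{j-1})$ members of $\mathcal H$. All updates of the range tree thus take time $nT\cdot\tilde O(n^{j-1})=\tilde O(n^j)$. Building the structures and recording one vector per phase also fit within this bound. □

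**Theorem 1.** *Let $m\in\{2,3\}$, and fix an integer $j\ge1$. Given an instance of the $m$D-VPP and $\varepsilon\in(0,1)$, one can compute deterministically, in time $\tilde O(n^j)$, a VP-DFF $f$ and a fractional packing of value $Z$ such that*
$$\Bigl(\frac{2j}{2j+1}-\varepsilon\Bigr)Z\le z[f]\le z_{CG}\le Z.$$

**Proof.** If $m=2$, add a third coordinate equal to zero. Bundle the small items, and run Algorithm 1 with the pair $(j,\rho)$ of Proposition 1. By Lemma 1 and Proposition 3, we obtain a fractional packing of $E$ of value $Z$ and a VP-DFF with
$$z[f]=(1-m\eta)z^*\ge(1-(m+6)\eta)\rho Z\ge(\rho-\varepsilon)Z.$$
Proposition 4 gives the running time. □

**Theorem 2.** *Fix integers $m,s\ge2$. Given an instance of the $m$D-VPP and $\varepsilon\in(0,1)$, a VP-DFF with $z[f]\ge(1-1/s-\varepsilon)z_{CG}$ can be computed deterministically in time $\tilde O\bigl(n^{\lceil(m+2)(s-1)/4\rceil}\bigr)$.*

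**Proof.** Argue as for Theorem 1, in dimension $m$ and with the pair of Proposition 2. □

## 6. Limits of fast lower bounds

The instances in this section are two-dimensional. Adding zero coordinates extends the results to every $m\ge2$.

### 6.1. Encoding an equation

We use the familiar device of writing an equation as two opposite capacity constraints, as in Kulik and Shachnai (2010).

**Lemma 5.** *Fix $k\ge3$. Let $X_1,\dots,X_k$ be nonempty sets of integers of absolute value at most $M\ge1$. The pairs $(r,x)$ with $x\in X_r$ can be given distinct sizes in $[0,1]^2$, with a common denominator $O(M)$, such that the following holds, with repetitions allowed.*

1. *Any $k-1$ items fit into a bin, and no $k+1$ items do.*
2. *A family of $k$ items fits if and only if it has one member from each set and its integers sum to zero.*

**Proof.** Put $C:=2kM+1$ and
$$h(r,x):=k\bigl(C(k+1)^r+x\bigr)-C\sum_{t=1}^k(k+1)^t.$$
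Any $k$ of the given integers have a sum of absolute value below $C$. Hence $k$ values of $h$ sum to zero exactly when the integers $x$ sum to zero and the powers $(k+1)^r$ sum to $\sum_t(k+1)^t$. By uniqueness of expansions in base $k+1$, the latter means that every $r$ occurs once.

With $H:=1+\max|h|$, give the pair $(r,x)$ the size
$$\Bigl(\frac1k+\frac{h(r,x)}{k^2H},\ \frac1k-\frac{h(r,x)}{k^2H}\Bigr).$$
Both coordinates are below $(k+1)/k^2$, so any $k-1$ items fit. The two coordinates add up to $2/k$. Thus no $k+1$ items fit, and $k$ items fit exactly when their values of $h$ sum to zero. □

If no zero sum exists, then $z_{CG}=N/(k-1)$ for all demands. Indeed, the constant price $1/(k-1)$ is feasible, and $k-1$ copies of any item form a pattern.

### 6.2. Bounds given by a VP-DFF

A single zero sum has almost no effect on $z_{CG}$ when the demands are equal, so hardness of pricing does not transfer directly. We instead adapt the demands over several calls, in the manner of boosting (Freund and Schapire, 1997). The argument rests on the fact that an average of VP-DFFs is again a VP-DFF.

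**Theorem 3.** *Assume the $k$-SUM hypothesis. Fix an integer $j\ge1$, a ratio $\rho>2j/(2j+1)$ and $\delta>0$. No procedure computes a VP-DFF with ratio $\rho$ for the 2D-VPP in time $O(n^{j+1-\delta})$. This holds even for instances with $N=O(n)$ and $W=n^{O(1)}$, and for randomized procedures that fail with probability at most $1/n$.*

**Proof.** Put $k:=2j+1$. We may assume that $\rho$ is rational and $\delta<1$. We solve $k$-SUM with $O(\log n)$ calls to such a procedure.

Since $\rho>(k-1)/k$, there is an integer $q\ge2$ with
$$\frac{\rho}{k-1}\ge\frac1k+\frac5q.$$
Apply Lemma 5 to the $k$-SUM instance, and let $n$ be the number of items. Give each item the weight $\omega_i:=1$. Then perform $S:=\lceil q^2\ln n\rceil$ rounds of the following form.

1. Put $\pi_i:=\omega_i/\sum_t\omega_t$ and $b_i:=\lceil qn\pi_i\rceil$. Thus $qn\le N\le(q+1)n$.
2. Call the procedure with these demands, and let $f$ be its output. If $z[f]<\rho N/(k-1)$, report that a zero sum exists and stop.
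3. Let $y_i$ be $f(\mathbf l_i)$ rounded down to a multiple of $1/q$, and set $\omega_i:=\omega_i(1-y_i/q)$.

If all the rounds are completed, report that no zero sum exists.

A report in line 2 is correct, because otherwise $z_{CG}=N/(k-1)$ and the procedure would have missed its ratio.

Suppose now that all the rounds are completed. In each of them, the inequality $b_i\le qn\pi_i+1$ gives
$$\sum_i\pi_iy_i\ge\frac{z[f]-n}{qn}-\frac1q\ge\frac1k+\frac3q.$$
The final total weight is therefore at most $n\exp\bigl(-\frac Sq(\frac1k+\frac3q)\bigr)$.

Let $\bar y$ be the average of the $S$ vectors $y$. Since $\ln(1-x)\ge-x-x^2$ on $[0,1/2]$, the final weight of item $i$ is at least $\exp\bigl(-\frac Sq(\bar y_i+\frac1q)\bigr)$. Comparing the two estimates yields
$$\bar y_i\ge\frac1k+\frac2q-\frac{q\ln n}{S}>\frac1k\qquad\text{for every } i.$$
As an average of feasible vectors, $\bar y$ is feasible. Hence no $k$ items fit together, and no zero sum exists.

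The weights have $O(\log n)$ bits, and the probability that some call fails is $O((\log n)/n)$. The total time is $n^{j+1-\delta}(\log n)^{O(1)}$. Since $\lceil k/2\rceil=j+1$, this contradicts the hypothesis. □

**Corollary 1.** *Assume the $k$-SUM hypothesis. Let $m\in\{2,3\}$, and let $\rho\in(0,1)$ be such that $\rho/(2-2\rho)$ is not an integer. The least exponent $e$ for which a VP-DFF with ratio $\rho$ can be computed in time $\tilde O(n^e)$ is*
$$e=\Bigl\lceil\frac{\rho}{2(1-\rho)}\Bigr\rceil.$$

**Proof.** If $j$ denotes the right-hand side, then $\frac{2j-2}{2j-1}<\rho<\frac{2j}{2j+1}$. Theorem 1 achieves the exponent $j$. For $j\ge2$, Theorem 3 applied to $j-1$ excludes smaller exponents. For $j=1$, the procedure must output $n$ values. □

### 6.3. Bounds without a certificate

The preceding proof uses the values of the function. To treat a procedure that outputs only a number, we need instances in which one hidden solution gives a packing of *all* the items into full bins. The demands must also be computable without knowing that solution.

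We achieve this by splitting a solution into random pieces, each of which has a distribution independent of the solution. The idea comes from zero-knowledge proofs (Goldreich, Micali and Wigderson, 1991; Ishai, Kushilevitz, Ostrovsky and Sahai, 2007).

**Theorem 4.** *Assume ETH. There is a constant $c>0$ such that, for every fixed $\varepsilon\in(0,c)$, no deterministic algorithm with running time $N^{c/\varepsilon}(\log W)^{O(1)}$ outputs, for every instance of the 2D-VPP, a number $L$ with*
$$(1-\varepsilon)z_{CG}\le L\le\mathrm{OPT}.$$

**Proof.** We construct an instance from a graph, evaluate it in the two possible cases, and then compare running times.

*Construction.* Put $c:=\min\{\sigma/200,1/48\}$, with $\sigma$ as in Section 2.3. Let $h$ be the largest integer for which $k:=3(h+7)<1/\varepsilon$. Then $h\ge1/(3\varepsilon)-8\ge1/(6\varepsilon)$.

Let $G$ have $v$ vertices and maximum degree four, and put $t:=\lceil2v/h\rceil$. Split its at most $2v$ edges greedily into seven matchings, and cut these into pieces of at most $t$ edges. After adding empty pieces if necessary, we have exactly $h+7$ matchings.

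Introduce variables $p_u,q_u\in\mathbb Z_3$ for each vertex $u$. For each edge $e=uu'$, with a fixed orientation, introduce variables $s_e\in\mathbb Z_3\setminus\{0\}$ and $\varphi_e,\psi_e\in\mathbb Z_3$, together with three conditions:
$$\varphi_e=s_e(p_u-p_{u'}),\qquad \psi_e=s_e(q_u-q_{u'}),\qquad \varphi_e+\psi_e\ne0.\tag{2}$$
If all these conditions hold, then $u\mapsto p_u+q_u$ is a proper 3-colouring.

A *class* consists of one of the matchings $M$ and one of the three kinds of condition, so there are $k$ classes. A *view* of the class is an assignment to the variables occurring in that condition for the edges of $M$, such that the condition holds on all these edges. The class has $18^{|M|}$ views for the first two kinds and $6^{|M|}$ for the third.

We represent views by integer vectors. There is one coordinate for each variable and each pair of classes $r<r'$ that both contain it. In this coordinate, a view of class $r$ has its value of the variable, read in $\{0,1,2\}$. A view of class $r'$ has the negative of its value, and all other views have 0. Each variable lies in at most four classes, so there are $O(v)$ coordinates.

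Read each vector as the digits of an integer in base 5. If one view is taken from each class, the coordinates of the sum lie in $[-2,2]$. The integers therefore sum to zero exactly when the views agree on all shared variables. Lemma 5 turns these integers into items.

Let $\Omega:=\mathbb Z_3^{8t}\times(\mathbb Z_3\setminus\{0\})^t$. In a class with $\nu$ views, give each view the demand $|\Omega|/\nu$, which is an integer. If several views of a class give the same item, add their demands. Then $N=k|\Omega|$, and we can take $\log W=O(v)$.

*The graph is not 3-colourable.* There is no zero sum, and hence $z_{CG}=N/(k-1)$. Since $\varepsilon<1/k$, we get $L>N/k$.

*The graph has a proper colouring $\chi$ with values in $\mathbb Z_3$.* Each vertex shares a matching with fewer than $8t$ other vertices. We can therefore label the vertices greedily with $1,\dots,8t$ so that the vertices covered by any one matching have distinct labels. Number the edges within each matching from 1.

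For $\omega\in\Omega$, let $p_u$ be the entry of the first part of $\omega$ at the label of $u$. Let $s_e$ be the entry of the second part at the number of $e$. Put $q_u:=\chi(u)-p_u$, and define $\varphi_e$ and $\psi_e$ by (2). Then
$$\varphi_e+\psi_e=s_e\bigl(\chi(u)-\chi(u')\bigr)\ne0.\tag{3}$$
So $\omega$ determines consistent views of all $k$ classes, and hence a pattern.

Take $\omega$ uniformly at random, and fix a matching $M$. The triples $(p_u,p_{u'},s_e)$ for $e\in M$ are independent and uniform, and the same is true of the triples $(q_u,q_{u'},s_e)$. Given $s_e$, the value $\varphi_e$ is uniform in $\mathbb Z_3$. By (3), the two values of $s_e$ give the two nonzero values of $\varphi_e+\psi_e$. Thus $(\varphi_e,\psi_e)$ is uniform on its six allowed values, independently for the edges of $M$.

In every class, therefore, all views occur equally often as $\omega$ ranges over $\Omega$. The $|\Omega|$ patterns meet the demands exactly, and $L\le\mathrm{OPT}\le N/k$.

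*Running time.* Comparing $L$ with $N/k$ decides whether $G$ is 3-colourable. We have
$$N\le k\,2^{14t}=O(2^{28v/h})=O(2^{168\varepsilon v}),$$
and the instance is built in time $Nv^{O(1)}$. The assumed algorithm would decide colourability in time $2^{168cv}v^{O(1)}=O(2^{\sigma v})$, contradicting ETH. □

## 7. Conclusions

Under the $k$-SUM hypothesis, the best guarantee of a dual-feasible function in two or three dimensions is a step function of the exponent of the running time. Time $\tilde O(n^j)$ gives every ratio below $2j/(2j+1)$, and any larger ratio costs essentially a further factor of $n$. The procedure that reaches these ratios needs no hypothesis. It also returns a fractional packing, so it bounds $z_{CG}$ from both sides on each instance.

These results concern the worst case. The hidden powers of $1/\varepsilon$ and $\log(nW)$ are large, and we have not tested the procedure computationally. We have also not determined the exponent at the threshold ratios themselves, or the exact trade-off for $m\ge4$. For bounds without a certificate, Theorems 1 and 4 determine the exponent under ETH only up to a constant factor.
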